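# A Short Proof of the Sample Complexity Separation between Non-Convex and Convex Meta-Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Meta-learning an initialization can help far more in one parametrization of a hypothesis class than in another. Saunshi, Zhang, Khodak and Arora (2020) established this for regression tasks in $\mathbb R^d$ that share a single direction. A linear model needs $\Omega(d)$ samples from a new task wherever it is initialized, whereas a two-layer linear network trained by Reptile or by multi-task representation learning needs $O(1)$. We give a short, self-contained proof of the whole separation. Both statistical bounds come from minimizing one quadratic function. The analysis of Reptile comes from one monotone quantity, the imbalance between the two layers, which gradient flow preserves and interpolation increases. The proof gives explicit constants, applies to every new-task sample size, and also allows a constant Reptile step size.

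## 1 Introduction

Methods such as MAML (Finn et al., 2017) and Reptile (Nichol et al., 2018) use past tasks to choose the point from which gradient descent starts on a future task. Saunshi et al. (2020), henceforth SZKA, showed that convex models can miss the benefit of doing so entirely. Their example has two linear regression tasks, with regressors $w_*$ and $-w_*$. No starting point helps a linear model on this pair. A two-layer linear network can store the common direction in its first layer, and Reptile makes it do so.

Their separation consists of a lower bound (their Theorem 4.2) and two upper bounds (their Theorems 5.1 and 5.2). We prove all three, with the following simplifications.

- **Reptile.** The original proof bounds the product of the layers by induction. It then shows by martingale concentration that the second layer stays small at all times, and finishes with a case analysis. We need no bound on the second layer. The imbalance between the layers never decreases, and its square gains a fixed amount whenever the new task disagrees in sign with the second layer. It remains to count heads in fair coin tosses.

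- **Risk on a new task.** The original proof studies a random resolvent using the Davis–Kahan theorem, Weyl's inequality and $\chi^2$ tail bounds. We observe that training the second layer gives the best linear estimator for a covariance that dominates the true one. We can therefore bound its risk by evaluating any convenient linear estimator at that covariance, and a sample average suffices.

- **The convex lower bound.** The same optimality statement handles early stopping and regularization together, replacing two separate bias–variance calculations.

Beyond linear algebra and basic facts about ODEs, we use only the inequalities of Cauchy–Schwarz and Jensen, and Hoeffding's bound for fair coins.

**Paper organization:** Section 2 credits earlier work and Section 3 fixes the model. Sections 4 and 5 state the two sides of the separation, and Section 6 outlines the argument. The appendix contains the complete proofs.

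## 2 Related Work

The closest work is SZKA, whose proof is the only one of this separation that we know. We keep their reduction of the training dynamics to two scalars. That reduction and the conservation law for gradient flow go back to Saxe et al. (2014), and we reprove both. Our lower bound also keeps SZKA's use of sign symmetry, rotation invariance and Jensen's inequality, so it is a streamlining of their argument. The new steps are in the upper bounds: using the imbalance as a potential across Reptile iterations, and bounding the new-task risk by comparison. SZKA's Theorem 7.1, on convex Lipschitz losses, is independent of the separation and is not treated here.

The interpretation of ridge regression as a Bayes estimator is classical (Hoerl and Kennard, 1970; Lindley and Smith, 1972), and Lemma B.1 is its second-moment form. Dicker (2016) uses the fact that orthogonally equivariant estimators have constant risk on spheres. Ali et al. (2019) use the Bayes optimality of ridge regression when comparing it with early stopping. In meta-learning, Konobeev et al. (2021) and Jin et al. (2024) prove optimality results for ridge regression weighted by the task covariance. Mourtada and Rosasco (2022) give a different concentration-free analysis of ridge regression, for bounded covariates.

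Later papers prove recovery of higher-dimensional representations by MAML and ANIL (Collins et al., 2022a), FedAvg (Collins et al., 2022b), and overparametrized first-order ANIL (Yüksel et al., 2023). Those algorithms average over many tasks per update and take finitely many inner steps. The procedure studied here sees one task at a time and trains on it to convergence.

## 3 Meta-Learning Setup

### 3.1 Notations

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, $G^\dagger$ for the pseudo-inverse, and $\preceq$ for the positive semidefinite order. The $d\times d$ identity matrix is $I$.

### 3.2 Task distribution and excess risk

Fix $\sigma>0$ and $w_*=ru\in\mathbb R^d$, where $r>0$ and $\|u\|=1$. A task is a uniformly random sign $s\in\{\pm1\}$. A sample of size $n\ge1$ from this task is a pair $(X,y)$ with

$$y=sXw_*+\xi .$$

Here $X\in\mathbb R^{n\times d}$ has independent standard Gaussian entries, $\xi\sim\mathcal N(0,\sigma^2I_n)$, and $s,X,\xi$ are independent. Of the distribution of $\xi$, the proofs use only its mean and covariance.

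The predictor $x\mapsto v^\top x$ has population squared loss

$$\ell_s(v)=\|v-sw_*\|^2+\sigma^2 .$$

For an algorithm $\mathtt{Alg}$ that returns the predictor $\hat v$, the excess risk and sample complexity are

$$\mathcal E_n(\mathtt{Alg})=\mathbb E_{s,X,\xi}\|\hat v-sw_*\|^2,\qquad n_\epsilon(\mathtt{Alg})=\min\{n:\mathcal E_n(\mathtt{Alg})\le\epsilon\}.$$

### 3.3 Initialization-based meta-learning

The meta-learner sees the population losses of $T$ independent tasks $s_1,\dots,s_T$. It outputs a starting point, from which a prescribed gradient method is run on a sample from a fresh task.

## 4 Convex Meta-Learning Lower Bound

### 4.1 Within-task algorithms

In the convex model, the parameter $w\in\mathbb R^d$ is the predictor itself. There are two algorithms, both started at $w_0$.

- $\mathtt{GD}_{step}^{\eta,t_0}(w_0)$ takes $t_0$ gradient steps of size $\eta$ on $\frac1n\|Xw-y\|^2$.
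- $\mathtt{GD}_{reg}^{\lambda}(w_0)$ returns the limit of gradient flow on $\frac1n\|Xw-y\|^2+\frac\lambda2\|w\|^2$.

### 4.2 Lower bounds

**Theorem 4.1.** *Let $\mathtt{Alg}$ be either algorithm above, with any $w_0\in\mathbb R^d$, $\eta>0$, $t_0\in\mathbb N$ and $\lambda\ge0$. For every $n\ge1$,*

$$\mathcal E_n(\mathtt{Alg})\ge\frac{dr^2\sigma^2}{nr^2+d\sigma^2}.$$

*For $n<d$ we also have*

$$\mathcal E_n(\mathtt{Alg})\ge\frac nd\,\frac{r^2\sigma^2}{r^2+\sigma^2}+\frac{d-n}{d}\,r^2 .$$

*In particular, if $\sigma=r$ and $0<\epsilon<r^2/2$, then $n_\epsilon(\mathtt{Alg})\ge dr^2/(2\epsilon)$.*

This is Theorem 4.2 of SZKA, together with the stronger bounds in their appendix.

## 5 Non-Convex Meta-Learning Upper Bound

### 5.1 Within-task and meta-learning algorithms

The parameters are now $A\in\mathbb R^{d\times d}$ and $w\in\mathbb R^d$, and the predictor is $A^\top w$. Fix an initial scale $\kappa>0$.

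- $\mathtt{GD2}_{reg}^\lambda(A)$ keeps $A$ fixed. It runs gradient flow in $w$ on $\frac1n\|XA^\top w-y\|^2+\frac\lambda2\|w\|^2$, from $w=0$ to convergence.

- $\mathtt{Reptile}$ has a step size $\tau\in(0,1)$ and starts at $(A_0,w_0)=(\kappa I,0)$. At iteration $i$, let $(\bar A,\bar w)$ be the limit of gradient flow on $\ell_{s_i}(A^\top w)$ started at $(A_{i-1},w_{i-1})$. The update is
$$(A_i,w_i)=(1-\tau)(A_{i-1},w_{i-1})+\tau(\bar A,\bar w),$$
and the output is $A_T$.

- $\mathtt{RepLearn}$ runs gradient flow on $\frac1T\sum_{i=1}^T\ell_{s_i}(A^\top w_i)$, starting from $A=\kappa I$ and $w_1=\dots=w_T=0$. Its output, also written $A_T$, is the limit of $A$.

### 5.2 Upper bounds

In both theorems $\sigma=r$ and $\epsilon>0$.

**Theorem 5.1 (Reptile).** *Let $\delta\in(0,1)$ and suppose that*

$$T\ge8\log\frac1\delta,\qquad \tau(1-\tau)T\ge B:=\frac{96\,d^2r^2\max\{r^2,\kappa^4\}}{\epsilon^2}.\tag{1}$$

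*With probability at least $1-\delta$ over the training tasks, the output of $\mathtt{Reptile}$ satisfies*

$$\begin{aligned}
\min_{\lambda\ge0}\ \mathcal E_n\big(\mathtt{GD2}_{reg}^\lambda(A_T)\big)&\le\frac\epsilon2+\frac{3r^2}{n}\quad\text{for all }n\ge1,\\
\min_{\lambda\ge0}\ n_\epsilon\big(\mathtt{GD2}_{reg}^\lambda(A_T)\big)&\le\left\lceil\frac{6r^2}{\epsilon}\right\rceil .
\end{aligned}\tag{2}$$

**Theorem 5.2 (RepLearn).** *If $T\ge16d^2r^2\kappa^4/\epsilon^2$, then the output of $\mathtt{RepLearn}$ satisfies (2) for every sequence of training tasks.*

**Remark.** These statements contain Theorems 5.1 and 5.2 of SZKA. Their condition $\tau=O(T^{-1/3})$ refers to a choice of step size. It cannot cover arbitrarily small $\tau$, because $A_T\to\kappa I$ as $\tau\to0$ with $T$ fixed. Their proof chooses

$$\tau=T^{-1/3}\log(2T/\delta)^{-2/3}.$$

For this choice and $T\ge8$ we have $\tau\le\frac12$. Since $\log(2T/\delta)\le\sqrt T\log(2e/\delta)$,

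$$\tau(1-\tau)T\ge\tfrac12T^{1/3}\log(2e/\delta)^{-2/3}.$$

So (1) holds for all $T\ge8\max\{1,B^3\}\log^2(2e/\delta)$. This threshold is polynomially bounded in $d,r,1/\epsilon,\log(1/\delta),\kappa$, as required. Condition (1) likewise covers any $\tau=\Theta(T^{-1/3})$. For $\tau=\frac12$ it asks only that $T\ge\max\{4B,\,8\log(1/\delta)\}$.

## 6 Proof Sketch

### 6.1 Reptile sketch

**Step 1:** Throughout training, the first layer acts as a scalar $a$ along $u$ and as $\kappa$ on $u^\perp$. The second layer is $bu$. Gradient flow on task $s$ moves $(a,b)$ along a branch of the hyperbola $a^2-b^2=c$ until $ab=sr$.

**Step 2:** Reptile moves to a point on the chord between the start and end of this path. The region $\{a\ge\sqrt{c+b^2}\}$ is convex, so the imbalance $c$ cannot decrease.

**Step 3:** At each iteration, with probability at least one half, the chord meets the axis $b=0$. In that case $c^2$ gains at least a fixed amount. Thus $a^4\ge c^2$ grows at least linearly in $T$.

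**Step 4:** For a suitable $\lambda$, training the second layer is the optimal linear method for regressors with covariance $K=(r/a)^2A^2$. Since $K\succeq w_*w_*^\top$, passing to $K$ can only increase its risk. Comparison with the estimator $uu^\top X^\top y/n$ then bounds the risk by $3r^2/n+2dr^2\kappa^2/a^2$.

### 6.2 RepLearn sketch

Training on all tasks together gives the flow of Step 1 with $r\sqrt T$ in place of $r$. At the limit, $a^2\ge ab=r\sqrt T$, and Step 4 applies.

### 6.3 Lower bound sketch

The random sign makes the initialization contribute only a nonnegative term to the risk. The rest of the estimator is linear in $y$ and commutes with rotations. Its risk is therefore unchanged if $w_*w_*^\top$ is replaced by $(r^2/d)I$. For that covariance, even the optimal linear method needs $\Omega(d)$ samples.

## 7 Conclusions and Future Work

The separation follows from the optimality of ridge regression among linear estimators and the convexity of a region bounded by a hyperbola. The argument also shows that Reptile does not need a small step size on this instance. For fixed $r,\kappa,\tau$, the first layer grows along $u$ as $\Omega(T^{1/4})$, compared with the $\tilde\Omega(T^{1/6})$ that SZKA obtain for their step size.

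Gradient flow also conserves the matrix $AA^\top-ww^\top$. It would be interesting to know whether this matrix yields a potential for Reptile when the tasks span several dimensions.

## References

- A. Ali, J. Z. Kolter and R. J. Tibshirani. A continuous-time view of early stopping for least squares. AISTATS, 2019. arXiv:1810.10082.
- L. Collins, A. Mokhtari, S. Oh and S. Shakkottai. MAML and ANIL provably learn representations. ICML, 2022a. arXiv:2202.03483.
- L. Collins, H. Hassani, A. Mokhtari and S. Shakkottai. FedAvg with fine tuning: local updates lead to representation learning. NeurIPS, 2022b. arXiv:2205.13692.
- L. H. Dicker. Ridge regression and asymptotic minimax estimation over spheres of growing dimension. *Bernoulli*, 2016. arXiv:1601.03900.
- C. Finn, P. Abbeel and S. Levine. Model-agnostic meta-learning for fast adaptation of deep networks. ICML, 2017.
- W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 1963.
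- A. E. Hoerl and R. W. Kennard. Ridge regression: biased estimation for nonorthogonal problems. *Technometrics*, 1970.
- Y. Jin, K. Balasubramanian and D. Paul. Meta-learning with generalized ridge regression: high-dimensional asymptotics, optimality and hyper-covariance estimation. 2024. arXiv:2403.19720.
- M. Konobeev, I. Kuzborskij and C. Szepesvári. A distribution-dependent analysis of meta-learning. ICML, 2021. arXiv:2011.00344.
- D. V. Lindley and A. F. M. Smith. Bayes estimates for the linear model. *Journal of the Royal Statistical Society, Series B*, 1972.
- J. Mourtada and L. Rosasco. An elementary analysis of ridge regression with random design. 2022. arXiv:2203.08564.
- A. Nichol, J. Achiam and J. Schulman. On first-order meta-learning algorithms. 2018. arXiv:1803.02999.
- N. Saunshi, Y. Zhang, M. Khodak and S. Arora. A sample complexity separation between non-convex and convex meta-learning. ICML, 2020. arXiv:2002.11172. Theorem numbers refer to the arXiv version.
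- A. M. Saxe, J. L. McClelland and S. Ganguli. Exact solutions to the nonlinear dynamics of learning in deep linear neural networks. ICLR, 2014.
- O. K. Yüksel, E. Boursier and N. Flammarion. First-order ANIL provably learns representations despite overparametrization. 2023. arXiv:2303.01335.

## A Appendix Overview

Appendix B proves a lemma on linear estimators and deduces Theorem 4.1. Appendix C analyzes the training dynamics, applies the same lemma to the second layer, and deduces Theorems 5.1 and 5.2.

## B Convex proofs

### B.1 Linear estimators

For $L\in\mathbb R^{d\times n}$ and $K\succeq0$, define

$$R_X(L,K)=\operatorname{tr}\big((I-LX)K(I-LX)^\top\big)+\sigma^2\|L\|_F^2 .$$

This function is nondecreasing in $K$ with respect to $\preceq$.

Suppose an algorithm returns $\hat v=h+Ly$, where $h$ and $L$ depend on the sample only through $X$. Then

$$\hat v-sw_*=h-s(I-LX)w_*+L\xi .$$

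Given $X$, the variables $s$ and $\xi$ are independent and centered. All cross terms therefore vanish in expectation, and

$$\mathcal E_n=\mathbb E\|h\|^2+\mathbb E\,R_X(L,w_*w_*^\top).\tag{3}$$

**Lemma B.1.** *Let $K\succ0$ and $H=X^\top X+\sigma^2K^{-1}$. Then $R_X(\cdot,K)$ is minimized at $L_K=H^{-1}X^\top$, and its minimum is $\sigma^2\operatorname{tr}H^{-1}$.*

*Proof.* The function is a convex quadratic in $L$, with gradient $2\sigma^2L-2(I-LX)KX^\top$. Since $I-L_KX=\sigma^2H^{-1}K^{-1}$, the gradient vanishes at $L_K$. The value there is

$$\sigma^2\operatorname{tr}\big(H^{-1}(\sigma^2K^{-1}+X^\top X)H^{-1}\big)=\sigma^2\operatorname{tr}H^{-1}.\qquad\square$$

### B.2 Lower bounds

*Proof of Theorem 4.1.* Put $G=\frac2nX^\top X+\lambda I$, taking $\lambda=0$ for $\mathtt{GD}_{step}$. The gradient of the training objective is $Gw-\frac2nX^\top y$, and $X^\top y$ lies in the range of $G$. So the outputs of $\mathtt{GD}_{step}$ and $\mathtt{GD}_{reg}$ are, respectively,

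$$(I-\eta G)^{t_0}w_0+\frac{2\eta}n\sum_{j=0}^{t_0-1}(I-\eta G)^jX^\top y
\qquad\text{and}\qquad
(I-G^\dagger G)w_0+\frac2nG^\dagger X^\top y .$$

Both have the form $h+Ly$. In both, replacing $X$ by $XQ$ for an orthogonal $Q$ replaces $I-LX$ by $Q^\top(I-LX)Q$. Since $XQ$ has the same law as $X$, the quantity $\mathbb E\|(I-LX)v\|^2$ depends on $v$ only through $\|v\|$. Averaging over $d$ orthogonal vectors of length $r$ gives

$$\mathbb E\,R_X(L,w_*w_*^\top)=\mathbb E\,R_X\big(L,\tfrac{r^2}dI\big).$$

Let $z_1\ge\dots\ge z_d\ge0$ be the eigenvalues of $X^\top X$. By (3) and Lemma B.1,

$$\mathcal E_n\ge\mathbb E\sum_{j=1}^d\phi(z_j),\qquad\text{where }\phi(z)=\frac{r^2\sigma^2}{r^2z+d\sigma^2}.$$

With $k=\min\{n,d\}$, we have $z_j=0$ for $j>k$ and $\mathbb E\sum_jz_j=nd$. As $\phi$ is convex on $[0,\infty)$, Jensen's inequality gives

$$\mathcal E_n\ge k\,\phi(nd/k)+(d-k)\,\phi(0)\ge d\,\phi(n).$$

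These are the two stated bounds. If $\sigma=r$ and $\mathcal E_n\le\epsilon<r^2/2$, then $dr^2/(n+d)\le\epsilon$. Hence $n\ge d(r^2/\epsilon-1)\ge dr^2/(2\epsilon)$. $\square$

## C Non-convex proofs

Throughout this appendix, write

$$D(a)=a\,uu^\top+\kappa(I-uu^\top).$$

### C.1 Lemmas for the training dynamics

**Lemma C.1.** *Let $s_1,\dots,s_k\in\{\pm1\}$. Start gradient flow on $\frac1k\sum_{i=1}^k\ell_{s_i}(A^\top w_i)$ at a point of the form*

$$A=D(a),\qquad w_i=s_ib\,u/\sqrt k,\qquad a>|b|.$$

*The flow converges to a point of the same form, whose coordinates $\bar a>|\bar b|$ satisfy*

$$\bar a^2-\bar b^2=a^2-b^2,\qquad \bar a\bar b=r\sqrt k .$$

*Proof.* Put $\Delta=r\sqrt k-ab$. At a point of the stated form, $s_iw_*-A^\top w_i=s_i\Delta u/\sqrt k$. The negative gradients in $A$ and in $w_i$ are therefore

$$\frac2k\sum_iw_i(s_iw_*-A^\top w_i)^\top=\frac2k\,\Delta b\;uu^\top,
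\qquad
\frac2kA(s_iw_*-A^\top w_i)=\frac2k\,\Delta a\;\frac{s_iu}{\sqrt k}.$$

By uniqueness of ODE solutions, only $a$ and $b$ change along the flow. After rescaling time they obey $\dot a=\Delta b$ and $\dot b=\Delta a$.

Hence $c=a^2-b^2>0$ is constant, and $a\ge\sqrt c$ by continuity. Also $\dot\Delta=-(a^2+b^2)\Delta$, so $|\Delta(t)|\le|\Delta(0)|e^{-ct}$. Finally, $(a,b)$ is a continuous function of the product $p=ab=r\sqrt k-\Delta$, because

$$2a^2=c+\sqrt{c^2+4p^2},\qquad b=p/a .$$

The solution is thus bounded, exists for all time, and converges as claimed. $\square$

**Lemma C.2.** *For every $\tau\in(0,1)$, $\mathtt{Reptile}$ returns $A_T=D(a_T)$ for some $a_T>0$. With probability at least $1-e^{-T/8}$,*

$$a_T^4\ge\tfrac16\,\tau(1-\tau)\,T\,\min\{r^2,\kappa^4\}.$$

*Proof.* Put $q=\min\{r^2,\kappa^4\}$ and $\gamma=2\tau(1-\tau)$.

**The imbalance never decreases.** We show by induction that $(A_i,w_i)=(D(a_i),b_iu)$, where $a_i>0$ and $c_i=a_i^2-b_i^2$ is nondecreasing. Initially $(a_0,b_0)=(\kappa,0)$ and $c_0=\kappa^2$.

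At iteration $i$, abbreviate $(a_{i-1},b_{i-1},c_{i-1})$ to $(a,b,c)$. Apply Lemma C.1 with $k=1$ and starting coordinates $(a,s_ib)$. The inner flow ends at $(D(\bar a),\bar bu)$, where

$$\bar a>0,\qquad\bar a^2-\bar b^2=c,\qquad\bar a\bar b=s_ir .$$

Since $D$ is affine, the update gives $a_i=(1-\tau)a+\tau\bar a>0$ and $b_i=(1-\tau)b+\tau\bar b$. Expanding the squares,

$$c_i=c+\gamma(m-c),\qquad\text{where } m=a\bar a-b\bar b.\tag{4}$$

By Cauchy–Schwarz, $a\bar a=\sqrt{c+b^2}\sqrt{c+\bar b^2}\ge c+b\bar b$. So $m\ge c$ and $c_i\ge c$, which completes the induction.

**A sign disagreement gives a fixed gain.** Suppose $s_ib\le0$. Then $b\bar b\le0$, so $m\ge\sqrt c\,\bar a$. Moreover $\bar a^4=c\bar a^2+r^2\ge c^2+q$. Therefore

$$m\ge c\Big(1+\frac q{c^2}\Big)^{1/4}\ge c+\frac q{6c}.$$

The last step uses $q\le\kappa^4\le c^2$ and the bound $(1+x)^{1/4}\ge1+x/6$ on $[0,1]$, which follows from concavity and $(7/6)^4<2$. Squaring (4) now gives

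$$c_i^2\ge c^2+2\gamma c(m-c)\ge c^2+\gamma q/3.\tag{5}$$

**Counting disagreements.** Let $\zeta_i=s_i$ if $b_{i-1}\ge0$, and $\zeta_i=-s_i$ otherwise. Since $b_{i-1}$ is determined by $s_1,\dots,s_{i-1}$, the $\zeta_i$ are independent uniform signs. Inequality (5) applies whenever $\zeta_i=-1$.

The number $N$ of such indices is $\mathrm{Binomial}(T,\frac12)$. Hoeffding's inequality (Hoeffding, 1963) states that $\Pr(N\le T/2-t)\le e^{-2t^2/T}$ for $t\ge0$. So $N\ge T/4$ with probability at least $1-e^{-T/8}$, and in that case

$$a_T^4\ge c_T^2\ge N\gamma q/3\ge\tau(1-\tau)Tq/6.\qquad\square$$

### C.2 Excess risk on a new task

**Lemma C.3.** *For all $a>0$ and $n\ge1$, the choice $\lambda=2\sigma^2a^2/(nr^2)$ gives*

$$\mathcal E_n\big(\mathtt{GD2}_{reg}^\lambda(D(a))\big)\le\frac{2r^2+\sigma^2}{n}+\frac{2dr^2\kappa^2}{a^2}.$$

*Proof.* Put $A=D(a)$ and

$$K=\frac{r^2}{a^2}A^2=w_*w_*^\top+\frac{r^2\kappa^2}{a^2}(I-uu^\top).$$

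Then $K\succ0$, $K\succeq w_*w_*^\top$, and $\frac{n\lambda}2A^{-2}=\sigma^2K^{-1}$. The training objective is a strongly convex quadratic, so gradient flow converges to its minimizer. The resulting predictor is

$$A\Big(AX^\top XA+\frac{n\lambda}2I\Big)^{-1}AX^\top y=(X^\top X+\sigma^2K^{-1})^{-1}X^\top y=L_Ky .$$

Let $L_0=uu^\top X^\top/n$. By (3), monotonicity in $K$, and Lemma B.1, in that order,

$$\mathcal E_n=\mathbb E\,R_X(L_K,w_*w_*^\top)\le\mathbb E\,R_X(L_K,K)\le\mathbb E\,R_X(L_0,K).$$

To evaluate the right side, extend $u_1=u$ to an orthonormal basis $u_1,\dots,u_d$, which diagonalizes $K$. The vectors $g_j=Xu_j$ are independent $\mathcal N(0,I_n)$, and

$$L_0=ug_1^\top/n,\qquad (I-L_0X)u_j=u_j-(g_1^\top g_j/n)\,u .$$

The expected squared norm of the last vector is $\operatorname{Var}(\|g_1\|^2/n)=2/n$ for $j=1$, and $1+1/n$ for $j\ge2$. Also $\mathbb E\|L_0\|_F^2=1/n$. Hence

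$$\mathbb E\,R_X(L_0,K)=\frac{2r^2}n+(d-1)\Big(1+\frac1n\Big)\frac{r^2\kappa^2}{a^2}+\frac{\sigma^2}n,$$

and $(d-1)(1+1/n)\le2d$. $\square$

### C.3 Proof of Main Results

Let $\sigma=r$. Suppose that $A_T=D(a)$ with $a>0$ and

$$a^4\ge16d^2r^4\kappa^4/\epsilon^2.\tag{6}$$

Then $2dr^2\kappa^2/a^2\le\epsilon/2$, so Lemma C.3 gives the first line of (2). Taking $n=\lceil6r^2/\epsilon\rceil$ gives the second. It remains to verify (6) for each algorithm.

*Proof of Theorem 5.1.* By Lemma C.2 and (1), with probability at least $1-e^{-T/8}\ge1-\delta$,

$$a_T^4\ge\tfrac16B\min\{r^2,\kappa^4\}=16d^2r^4\kappa^4/\epsilon^2.\qquad\square$$

*Proof of Theorem 5.2.* Apply Lemma C.1 with $k=T$ and $(a,b)=(\kappa,0)$. The output is $D(\bar a)$ with $\bar a>|\bar b|$, so

$$\bar a^4\ge(\bar a\bar b)^2=r^2T\ge16d^2r^4\kappa^4/\epsilon^2.\qquad\square$$
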